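# A Short Proof that Tokenisation is not in APX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kastreva et al. (2026b) showed that, unless P = NP, binary tokenisation has no constant-factor approximation, whether the tokeniser is direct or bottom-up and whether the objective is compression or unigram log-likelihood. We give a short, self-contained proof of all four statements, with their full approximation ratios. Both of our reductions start from vertex cover and end in the same count: a covered edge costs three tokens, and an uncovered edge costs four. A single lemma then handles log-likelihood. For bottom-up log-likelihood, the proof also raises the excluded ratio from $o(\log N)$ to a constant times the dataset length $N$.

## 1 Introduction

Before a language model reads any text, a tokeniser cuts that text into pieces from a fixed vocabulary. The vocabulary is usually chosen by a heuristic, such as BPE (Sennrich et al., 2016) or UnigramLM (Kudo, 2018). Recent results show that no efficient method can guarantee a near-optimal choice, which leads us to ask:

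> *what is the simplest reason for this?*

The first results established NP-hardness over unbounded alphabets (Kozma and Voderholzer, 2024; Whittington et al., 2025), and APX-hardness over binary alphabets followed (Kastreva et al., 2026a). Four concurrent papers then excluded every constant ratio.

For direct tokenisation, Bastan et al. (2026), Ion et al. (2026) and Kastreva et al. (2026b) all pass through the finite-word rank problem of Néraud (1990). For bottom-up tokenisation, two proofs are known. Baliga et al. (2026) bound the size of a smallest grammar. They use a gadget in the style of Charikar et al. (2005), together with affinely relabelled copies and a binary code that they credit to Nowicki. Kastreva et al. (2026b) reduce from maximum cut, using a graph blow-up, separators chosen by Kőnig's edge-colouring theorem, and an analysis of merge forests. Of the four papers, only the last treats log-likelihood, with a separate argument for each class of tokenisers. We therefore ask:

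> *(i) can bottom-up tokenisation be handled by as plain a count as direct tokenisation? (ii) can one argument handle log-likelihood for both?*

We answer (i) with a new string, built from one five-letter piece, in which no three consecutive letters repeat. Its analysis needs no grammars, finite fields, blow-ups or edge colourings. We answer (ii) with an application of Kraft's inequality. Table 1 summarises the resulting bounds.

| Tokeniser | Objective | Kastreva et al. (2026b) | This paper |
|---|---|---|---|
| direct | compression | $N^{1-\varepsilon}$ | $N^{1-\varepsilon}$ |
| direct | log-likelihood | $N^{1-\varepsilon}$ | $N^{1-\varepsilon}$ |
| bottom-up | compression | $o(N/\log N)$ | $\gamma N/\log N$ |
| bottom-up | log-likelihood | $o(\log N)$ | $\gamma N$ |

*Table 1: Ratios excluded unless P = NP, for every $\varepsilon>0$ and some constant $\gamma>0$. Baliga et al. (2026) already obtain $\gamma N/\log N$ in the third row.*

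Several ingredients are borrowed. Our direct reduction is that of Bastan et al. (2026), who adapt it from Néraud (1990); we only shorten its analysis. The block code and its pigeonhole argument appear there and in Kastreva et al. (2026b). Both earlier bottom-up proofs amplify the gap before encoding, and both write each identifier twice around a marked bit. We keep these two ideas.

## 2 Tokenisation

A **dataset** $\mathcal D$ is a multiset of strings over an alphabet $\Sigma$, with total length $N$. A **vocabulary** consists of $\Sigma$ and at most $K$ further strings, where the **budget** $K$ is part of the input. Its members are **tokens**. A **segmentation** writes each string of $\mathcal D$ as a concatenation of tokens.

We take $\Sigma=\{0,1\}$. Tokens with other characters never occur in a binary dataset, so our hardness results also hold for larger alphabets. Logarithms are to base 2.

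An algorithm is a **$\rho(N)$-approximation** if, for all sufficiently large $N$, it returns a tokeniser within the budget whose objective is at most $\rho(N)$ times the minimum. Excluding a ratio thus excludes all asymptotically smaller ones.

### 2.1 Tokenisation Objectives

Suppose a segmentation uses token $s$ exactly $f_s$ times, and let $F=\sum_s f_s$. Its **compression** and its **unigram negative log-likelihood** are

$$\mathfrak G_{\mathrm{comp}}=F,\qquad \mathfrak G_{\mathrm{ll}}=\sum_{s:\,f_s>0} f_s\log\frac{F}{f_s}.$$

Clearly $\mathfrak G_{\mathrm{ll}}\le F\log F$. For a bound in the other direction, call a non-empty sequence of consecutive tokens a **phrase**. The next lemma is a simple relative of Ziv's inequality (Cover and Thomas, 2006, Ch. 13).

**Lemma 1.** *Suppose a segmented string of $\mathcal D$ has $c\ge1$ disjoint phrases, each spelling a substring that occurs only once in that string. Then $\mathfrak G_{\mathrm{ll}}\ge c\log c$.*

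*Proof.* Let $P_i$ be the product of $f_s/F$ over the tokens of the $i$-th phrase. This is the probability that a sequence of independent tokens, drawn with probabilities $f_s/F$, starts with that phrase. No phrase is a prefix of another, since its substring would then occur twice. These events are therefore disjoint, and $\sum_i P_i\le1$. By convexity, $\mathfrak G_{\mathrm{ll}}\ge\sum_i\log(1/P_i)\ge c\log c$. ∎

### 2.2 Classes of Tokenisers

A **direct tokeniser** is given by a vocabulary. It uses a segmentation of $\mathcal D$ that minimises the objective.

A **bottom-up tokeniser** is given by a sequence of at most $K$ **merges**, which are applied in order, starting from single characters. The merge $(s,s')$ scans each string from left to right and replaces adjacent tokens $s,s'$ by the token $ss'$. Each such operation at a single place is a **replacement**.

### 2.3 Encoding Letters in Binary

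Fix an alphabet $\Gamma$ of **letters** and an integer $R\ge2$. Give each pair $(a,j)\in\Gamma\times\{1,\dots,R\}$ its own identifier $b_1\cdots b_L$ of $L=\lceil\log(|\Gamma|R)\rceil$ bits, and set

$$\beta(a,j)=11\,0b_1\,0b_2\cdots0b_L\,0,\qquad \mathrm{enc}(a)=\beta(a,1)\cdots\beta(a,R).$$

We encode words letter by letter. The strings $\beta(a,j)$ are called **blocks**, and they have length $q=2L+3$. In an encoded word, $11$ appears only at the start of a block. Consequently, **blocks are aligned**: $\beta(a,j)$ occurs only as the $j$-th block of a letter $a$.

## 3 Direct Tokenisation is not in APX

Our first reduction writes an edge $e=(u,v)$ as the word $u\,e\,v$. A tokeniser can attach $e$ to one endpoint, provided that it has a token for the other.

### 3.1 Vertex Cover

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m\ge1$ edges, each written in a fixed order as $e=(u,v)$. A set $C\subseteq V$ **misses** $e$ if it contains neither endpoint, and it is a **cover** if it misses no edge. Let $\tau$ be the smallest size of a cover. Given $G$ and $k\le n$, deciding whether $\tau\le k$ is NP-hard (Karp, 1972).

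Adding one endpoint of each missed edge turns any $C\subseteq V$ into a cover. Hence

$$|C|+3\cdot\#\{\text{edges not missed by }C\}+4\cdot\#\{\text{edges missed by }C\}\ \ge\ 3m+\tau.\tag{1}$$

Both of our lower bounds end with this inequality.

### 3.2 Reducing from Vertex Cover

**Reduction 1.** Given $(G,k)$, let $\Gamma$ contain the vertices and three letters $\ell_e,e,r_e$ for each edge. For each $e=(u,v)$, put into $\mathcal D$ the encodings of

$$u\,e\,v,\qquad \ell_e\,e\,v,\qquad u\,e\,r_e,\qquad \ell_e\,e\,r_e.$$

The budget is $K=3m+k$, and $R$ is a parameter.

**Theorem 1.** *Unless P = NP, binary direct tokenisation is not in APX, under either objective. Indeed, for every $\varepsilon>0$, it has no polynomial-time $N^{1-\varepsilon}$-approximation.*

*Proof sketch.* The full proof is in App. A. If $\tau\le k$, two tokens per string suffice. If $\tau>k$, inequality (1) forces more than $R$ tokens in total. Taking $R$ to be a large power of $m$ gives the ratio, and Lemma 1 carries it over to log-likelihood. ∎

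## 4 Bottom-up Tokenisation is not in APX

Our second reduction also writes an edge as $u\,e\,v$, but spells each vertex with two letters, so that a vertex token costs one merge. These letters carry indices $x$ and $y$. This gives $n^2$ copies of the graph, while the number of letters grows only by a factor $O(n)$.

### 4.1 Gap Vertex Cover

We use a standard consequence of the PCP theorem (Papadimitriou and Yannakakis, 1991; Arora et al., 1998; see Vazirani, 2001, Ch. 29).

**Fact 1.** *There are constants $\delta>0$ and $\Delta$ for which the following is NP-hard. Given a simple $n$-vertex graph of maximum degree at most $\Delta$ and an integer $k\le n$, distinguish $\tau\le k$ from $\tau\ge k+\delta n$.*

We need the degree bound only to have $m=O(n)$.

### 4.2 Reducing from Gap Vertex Cover

**Reduction 2.** Given $(G,k)$, let $\Gamma$ consist of distinct letters $v_x$, $v^y$, $e$ and $\diamond_{e,x}$, for $v\in V$, $e\in E$ and $x,y\in\{1,\dots,n\}$. For $e=(u,v)$, define the **piece**

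$$P(e,x,y)=u_x\,u^y\,e\,v_x\,v^y,$$

and concatenate all pieces into the word

$$w=\prod_{e\in E}\ \prod_{x=1}^{n}\Big(P(e,x,1)\,P(e,x,2)\cdots P(e,x,n)\ \diamond_{e,x}\Big).$$

Let $z=\mathrm{enc}(w)$, with $R=2$. The instance is

$$\mathcal D=\{z,\,0\},\qquad K=(3m+k)n^2+B,\qquad\text{where } B=2q|\Gamma|+3mn.$$

As in Kastreva et al. (2026b), the string $0$ only serves to keep the optimal $\mathfrak G_{\mathrm{ll}}$ positive. The four adjacent pairs in a piece behave like a twice-subdivided edge, a classical device for vertex cover (Poljak, 1974).

**Theorem 2.** *Unless P = NP, binary bottom-up tokenisation is not in APX, under either objective. Indeed, for some constant $\gamma>0$, it has no polynomial-time $(\gamma N/\log N)$-approximation for $\mathfrak G_{\mathrm{comp}}$, and no polynomial-time $\gamma N$-approximation for $\mathfrak G_{\mathrm{ll}}$.*

*Proof sketch.* The full proof is in App. B. If $\tau\le k$, we shorten every piece to three tokens and then join everything into one. Conversely, each piece accounts for five places where letters must be joined. At most two of these can be joined by a reusable token, and two only if one of them spells a vertex. By (1), $\tau\ge k+\delta n$ then leaves $\Omega(n^3)$ tokens, while $N=O(n^3\log n)$. Lemma 1 again handles log-likelihood. ∎

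The ratio for $\mathfrak G_{\mathrm{ll}}$ is tight up to the constant whenever the optimum is positive. Using no merges gives $\mathfrak G_{\mathrm{ll}}\le N$. Any positive value is at least $1$, as some used token then has $f_s\le F/2$.

## 5 Conclusion

We derived the inapproximability of binary tokenisation, for both classes of tokenisers and both objectives, from one counting inequality for vertex covers and one bound on likelihood. The proof also shows that, for bottom-up log-likelihood with a positive optimum, no efficient algorithm improves on the worst-case ratio of character-level tokenisation by more than a constant factor, unless P = NP.

## Limitations

We reprove Theorems 1–4 of Kastreva et al. (2026b), but not their separate APX-hardness result for unary alphabets. Like them, we study the likelihood of a single segmentation, rather than the marginal likelihood used by UnigramLM. We do not optimise the constant $\gamma$.

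## A Proof of Theorem 1 (Direct Tokenisation)

We may assume that $\varepsilon<1$ and that $G$ has no isolated vertices. We may also assume that $m$ is large, as small graphs can be solved by brute force. Apply Reduction 1 with $R=m^{\lceil4/\varepsilon\rceil}$. Then $q=O(\log m)$ and $N=12mRq$, so the reduction takes polynomial time. Call a segmentation **short** if it has at most $R$ tokens in total.

**Step ①. If $\tau\le k$, both optima are $O(m\log m)$.** Let $C$ be a cover with $|C|\le k$, and take the token $\mathrm{enc}(v)$ for each $v\in C$. For an edge $e=(u,v)$ with $u\in C$, add the encodings of $\ell_e$, $ev$ and $er_e$. For any other edge we have $v\in C$, and we add the encodings of $r_e$, $ue$ and $\ell_ee$. This respects the budget and writes each of the $4m$ strings with two tokens. So the optima are at most $8m$ and $8m\log(8m)$.

**Step ②. If a vocabulary within the budget has a short segmentation, then $\tau\le k$.** The segmentation has fewer than $R$ boundaries between tokens, and each lies inside at most one block. So there is an index $j$ such that no block $\beta(a,j)$ is cut anywhere.

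Consider only the tokens that are used, and say that a token **holds** the letter $a$ if it has $\beta(a,j)$ as a substring. Since blocks are aligned, the tokens of each string divide the three letters of its word among themselves, in order, and hold no other letters.

A token *belongs to the vertex* $v$ if it holds $v$ and nothing else. It *belongs to the edge* $e$ if it holds $\ell_e$, $e$ or $r_e$. No token has two owners, and the tokens $0$ and $1$ have none. Let $C$ be the set of vertices that own a token.

- Every edge $e=(u,v)$ owns at least three tokens: the one holding $e$ in $uev$, the one holding $\ell_e$ in $\ell_eev$, and the one holding $r_e$ in $uer_e$. They are distinct, as they meet $\{\ell_e,r_e\}$ in $\emptyset$, $\{\ell_e\}$ and $\{r_e\}$.
- If $C$ misses $e$, then $e$ owns at least four tokens. Neither $u$ nor $v$ is held alone, so in each of the four words, the token holding $e$ also holds all vertices of that word. These tokens hold the vertex sets $\{u,v\}$, $\{v\}$, $\{u\}$ and $\emptyset$, so they are distinct.

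By (1), $3m+k=K\ge3m+\tau$.

**Step ③. A segmentation that is not short has both objectives $\Omega(R/(m\log m))$.** For compression this is immediate. For log-likelihood, some string has more than $R/(4m)$ tokens, and thus has $\lfloor R/(8mq)\rfloor$ disjoint phrases of $2q$ tokens each. Every such phrase contains a whole block, and no block occurs twice in one string. Lemma 1 gives the claim.

**Step ④. No $N^{1-\varepsilon}$-approximation.** Run such an algorithm, for either objective, and accept if and only if its vocabulary has a short segmentation. This can be tested in polynomial time by dynamic programming.

If $\tau>k$, we reject by Step ②. If $\tau\le k$, then by Step ① the returned objective is at most

$$N^{1-\varepsilon}\cdot O(m\log m)=O\big(R^{1-\varepsilon}m^2\log^2m\big)=O\big(R\log^2m\,/\,m^2\big),$$

using $R^\varepsilon\ge m^4$. For large $m$, this is below the bound of Step ③. The segmentation attaining it is therefore short, and we accept. This decides vertex cover in polynomial time. ∎

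## B Proof of Theorem 2 (Bottom-up Tokenisation)

Apply Reduction 2 to an instance of Fact 1, where we may assume that $n$ is large. Since $m=O(n)$, we have

$$|\Gamma|=O(n^2),\qquad q=O(\log n),\qquad B=O(n^2\log n),\qquad n\le N=O(n^3\log n).$$

**Step ①. If $\tau\le k$, both optima are at most $2$.** Let $C$ be a cover with $|C|\le k$. We merge in three rounds.

1. *Build the letters.* For $i=2,\dots,q$ in turn, and for each length-$i$ prefix of a block, merge its first $i-1$ bits with its last bit. Each result starts with $11$, so these merges act only at the starts of blocks, and each value of $i$ extends every block's first token by one bit. Then merge $(\beta(a,1),\beta(a,2))$ for each $a\in\Gamma$. After at most $2q|\Gamma|$ merges, the tokens of $z$ are the encoded letters of $w$, which we now treat as letters.

2. *Shorten the pieces.* First merge $(v_x,v^y)$ for all $v\in C$ and all $x,y$. Then merge $(u^y,e)$ and $(e,v_x)$ for all $e=(u,v)$ and all $x,y$. This takes at most $kn^2+2mn$ merges. According to whether $C$ contains both endpoints, only $u$, or only $v$, a piece becomes
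$$(u_xu^y)\,e\,(v_xv^y),\qquad (u_xu^y)\,(e\,v_x)\,v^y,\qquad\text{or}\qquad u_x\,(u^ye)\,(v_xv^y).$$
So $3mn^2+mn$ tokens remain.

3. *Join the rest.* Repeatedly merge the first two tokens of $z$. Each merge lowers the token count, so fewer than $3mn^2+mn$ merges leave one token.

We used at most $K$ merges. The dataset now consists of two distinct tokens, so both objectives equal $2$.

**Step ②. Few substrings of $z$ repeat.** A **gap** is a place between two adjacent letters of $w$. It is **inner** if it lies inside a piece, and **outer** otherwise.

The letter pair at an outer gap occurs only once in $w$. Indeed, either it contains some $\diamond_{e,x}$, or it has the form $v^yu_x$. The latter form never occurs at an inner gap, and it determines $e=(u,v)$, $x$ and $y$. Every triple of consecutive letters also occurs only once. Either it contains an outer gap, or it is one of $u_xu^ye$, $u^yev_x$ and $ev_xv^y$, each of which determines $e$, $x$ and $y$.

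The **window** of a gap with letters $ab$ is the interval of $z$ from the first bit of $\beta(a,2)$ to the first bit of $\beta(b,2)$, inclusive. It spells $\beta(a,2)\,\beta(b,1)\,1$. Consecutive windows share exactly one bit, and other windows are disjoint.

Since blocks are aligned, the string of a window occurs in $z$ only as a window with the same letter pair. In the same way, two consecutive windows determine their triple of letters. An interval that contains two windows contains two consecutive ones. Hence:

> (∗) An interval of $z$ that contains two windows, or the window of an outer gap, spells a string that occurs only once in $z$.

**Step ③. Counting tokens.** Apply any sequence of at most $K$ merges, one replacement at a time. A gap is **open** if its window never lies inside a single token. We show that the number $Z$ of open gaps satisfies

$$K+Z\ \ge\ (3m+\tau)\,n^2.\tag{2}$$

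Every other gap is *closed* by the first replacement that puts its window inside one token, and we call this the gap's token. A closed gap is **private** if its token occurs only once as a substring of $z$, and **shared** otherwise. By (∗), a shared gap is inner, and its token contains no second window. We make three observations.

(a) *A private gap's token is the token of no other gap.* A replacement erases one boundary between two bits, so it closes at most one gap. Different replacements create different intervals of $z$, and a private gap's token occupies only one interval.

(b) *Shared gaps with different letter pairs have different tokens.* A common token would contain the strings of both windows, and hence two windows.

(c) *Two consecutive gaps are never both shared.* Their windows have a bit in common, and tokens only grow. So the token of the gap closed later contains both windows.

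Now fix $x$ and $y$, and let $C_{xy}$ be the set of vertices $v$ for which some gap with letters $v_xv^y$ is shared. For an edge $e=(u,v)$, consider the five gaps that follow the five letters of

$$P(e,x,y)=u_x\,u^y\,e\,v_x\,v^y.$$

The fifth is outer, so it is not shared. By (c), at most two of the first four are shared. If $C_{xy}$ misses $e$, then the first and fourth are not shared, so by (c) at most one is.

Thus at least three of the five gaps are open or private, and at least four if $C_{xy}$ misses $e$. Applying (1) to each $C_{xy}$ and summing,

$$Z+\#\{\text{private gaps}\}+\sum_{x,y}|C_{xy}|\ \ge\ (3m+\tau)\,n^2.$$

By (a) and (b), the last two terms on the left count distinct tokens. Each of these tokens is the result of a merge, so there are at most $K$ of them. This proves (2).

**Step ④. Open gaps are costly.** In each open gap's window, choose a boundary of the final segmentation that lies between two of the window's bits. These boundaries are distinct, so $\mathfrak G_{\mathrm{comp}}\ge Z$.

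Cut $z$ at every third chosen boundary. The first $\lfloor Z/3\rfloor$ parts are disjoint phrases, and each contains two windows. By (∗) and Lemma 1, for $Z\ge3$,

$$\mathfrak G_{\mathrm{ll}}\ge\lfloor Z/3\rfloor\log\lfloor Z/3\rfloor.$$

Recall that $n\le N=O(n^3\log n)$. There is thus a constant $\gamma>0$, depending only on $\delta$ and $\Delta$, such that for large $n$,

$$Z\ge\frac{\delta n^3}{2}\quad\Longrightarrow\quad \mathfrak G_{\mathrm{comp}}>\frac{2\gamma N}{\log N}\ \text{ and }\ \mathfrak G_{\mathrm{ll}}>2\gamma N.\tag{3}$$

**Step ⑤. No approximation.** Run an algorithm with either of the ratios in the theorem, apply its merges, and accept if and only if $Z<\delta n^3/2$. This takes polynomial time.

If $\tau\le k$, the optimum is at most $2$ by Step ①, so we accept by (3). If $\tau\ge k+\delta n$, then for large $n$, inequality (2) gives

$$Z\ge(\tau-k)\,n^2-B\ge\delta n^3-O(n^2\log n)\ge\frac{\delta n^3}{2},$$

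so we reject. By Fact 1, this implies P = NP. ∎
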